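# Speed, Accuracy and Counterfactual Harm in Decision Support Systems Based on Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set causes counterfactual harm if an expert who is right on her own would have been wrong had she been made to choose from the set. This harm is currently controlled either by assuming counterfactual monotonicity, under which a set containing the true label never harms, or through an upper bound that appears very loose. We ask whether an expert who makes good use of her time can be counterfactually monotone. In the standard diffusion model of evidence accumulation, she cannot. Suppose a set of $k\ge2$ out of $L$ labels contains the truth. For every efficient expert whose error rate the set preserves or reduces by a constant factor, asymptotically a fraction $(L-k)/(L-1)$ of her errors with the set are errors she would not have made alone. We then find the least harm compatible with given error rates and mean response times, over all stopping and decision rules, as error rates vanish. It follows that the time cost of counterfactual monotonicity is an explicit entropy. With many labels, this cost grows to a doubling of the response time, and we determine the corresponding factor for general i.i.d. evidence.

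## 1 Introduction

A doctor who reads a scan decides what the diagnosis is, and she also decides when she has looked long enough. A tool that rules out some diagnoses affects both decisions. With fewer alternatives she becomes confident sooner, and she may stop before noticing something that would have changed her mind.

Decision support systems based on prediction sets are tools of this kind. They show the expert a subset of the labels and require her to choose from it [2, 3]. Straitouri, Thejaswi and Gomez Rodriguez [1] defined the *counterfactual harm* of such a system as the probability that the expert is right alone and would have been wrong with the system. A set can clearly harm by excluding the true label. The difficulty lies in the harm caused by sets that contain it, which we call *in-set harm*.

In [1], in-set harm is handled in two ways. *Counterfactual monotonicity*, which underlies the main experiments there, sets it to zero. The weaker *interventional monotonicity* only bounds it by the expert's unaided error rate. The two answers are far apart, and accuracy data cannot decide between them.

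In this work, we ask which answer describes an expert who chooses well when to stop, and how much time an expert must give up to avoid in-set harm.

**Our contributions.** We place the standard diffusion model of choice among several alternatives [4, 5] inside the causal model of [1]. We fix only the evidence and allow every stopping and decision rule.

- For efficient experts, in-set harm is asymptotically identified. If the set is small and the expert keeps her accuracy, it is close to the upper bound of [1] (Theorem 1). It can be controlled by calibrating the sets to cover the expert's own prediction (Corollary 1).
- We determine the least in-set harm compatible with given error rates and mean response times (Theorem 2). This gives the exact time cost of counterfactual monotonicity (Corollary 2).
- With many labels and general evidence, we find the critical response time below which harm is unavoidable and above which it can be exactly zero (Theorem 3).

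**Further related work.** The relevant literature concerns bounds on harm, models of experts and sequential testing.

From accuracies alone, the sharp lower bound on a probability of harm is the positive part of the loss in accuracy [6, 7]. For in-set harm under interventional monotonicity, this bound is zero. Noorani et al. [8, 9] control harm understood as the exclusion of a true label that the human had proposed. Zhang et al. [10] bound the impact of decision support under the assumption that correct predictions do no harm. We know of no earlier positive lower bound on in-set harm under interventional monotonicity.

Experts who use prediction sets are usually modeled by multinomial logits or random rankings [2, 11], which involve no stopping decision. The idea that people offset a safety aid by taking less care goes back to Peltzman [12]. Boyacı et al. [13] show that machine input can raise some error rates of a rationally inattentive decision maker. In our setting, harm arises even if the error rate rises for no label. Alós-Ferrer et al. [14] use response times to identify preferences that choices alone leave open.

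Our benchmark expert uses the test of Baum and Veeravalli [15]. The near optimality and mean duration of such tests are classical [16, 17], and we reprove the facts we need. Our constructions use elimination, an idea due to Paulson [18]. For $k=2$, our time cost $\log(L-1)$ coincides with the known penalty of a uniformly weighted one-sided mixture test [19]. These works evaluate one test at a time, whereas harm concerns the joint law of two tests run on the same evidence.

## 2 Decision support systems with experts who choose when to stop

We first recall the setting of [1]. An instance has features $X$ and a label $Y\in\mathcal Y=\{1,\dots,L\}$. The system outputs a nonempty set $\mathcal C_\lambda=\mathcal C_\lambda(X)$, which is nondecreasing and right-continuous in $\lambda\in[0,1]$, with $\mathcal C_1=\mathcal Y$. The expert has exogenous noise $U$, independent of $(X,Y)$. Holding the instance and $U$ fixed, let $\hat Y_S\in S$ be her prediction from a set $S$, and let $\hat Y=\hat Y_{\mathcal Y}$ be her unaided prediction. The average counterfactual harm is

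$$H(\lambda)=P(\hat Y=Y,\ Y\notin\mathcal C_\lambda)+P(\hat Y=Y,\ \hat Y_{\mathcal C_\lambda}\ne Y,\ Y\in\mathcal C_\lambda).\tag{1}$$

The second term is the in-set harm. *Counterfactual monotonicity* says that $\hat Y_{S'}=Y$ implies $\hat Y_S=Y$ whenever $Y\in S\subseteq S'$. *Interventional monotonicity* says only that, given $(X,Y)$, success is at least as likely with $S$ as with $S'$. Under the former, in-set harm vanishes. Under the latter, it is at most [1, Proposition 2]

$$P(\hat Y\ne Y,\ Y\in\mathcal C_\lambda).\tag{2}$$

We now describe the expert. As she inspects an instance, she observes one stream of evidence per label,

$$Z_j(t)=t\,\mathbb 1\{Y=j\}+W_j(t),\qquad j\in\mathcal Y,\tag{3}$$

where the $W_j$ are independent standard Brownian motions. A different signal strength only changes the unit of time. She also has an independent random seed $\xi$, and $U=(W,\xi)$. Let $\mathcal F_t$ be generated by $\xi$ and all $L$ streams up to time $t$.

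An *expert* specifies, for each nonempty $S$, a stopping time $\tau_S$ and an $\mathcal F_{\tau_S}$-measurable prediction $\hat Y_S\in S$. We require $\tau_S<\infty$ almost surely when $Y\in S$.

For a set size $k$, let $\mathbb P$ be the law under which $Y$ is uniform, $S$ is a uniform $k$-set containing $Y$, and $U$ is independent of both. Define

$$p_k=\mathbb P(\hat Y_S\ne Y),\qquad T_k=\mathbb E\,\tau_S,\qquad h_k=\mathbb P(\hat Y=Y,\ \hat Y_S\ne Y).\tag{4}$$

Thus $p_L$ and $T_L$ describe the unaided expert. An experiment can measure $p_k$ and $T_k$, but it cannot measure $h_k$.

Call an expert *neutral* if the joint law of her behavior is equivariant under permutations of the labels. For a neutral expert, all pairs $(S,Y)$ in (4) contribute equally. Hence, for every classifier and every distribution of $(X,Y)$,

$$H(\lambda)=P(\hat Y=Y,\ Y\notin\mathcal C_\lambda)+E\big[h_{|\mathcal C_\lambda|}\,\mathbb 1\{Y\in\mathcal C_\lambda\}\big].\tag{5}$$

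Our bounds on $h_k$ do not require neutrality.

**Remark.** An expert who waits until a fixed deadline and picks the largest stream in $S$ is counterfactually monotone. The harm we find below therefore comes from the choice of when to stop.

## 3 Counterfactual harm to efficient experts

The *threshold expert* with level $\varepsilon\in(0,1/2)$ stops as soon as some $i\in S$ has posterior probability $e^{Z_i}/\sum_{j\in S}e^{Z_j}\ge1-\varepsilon$, and predicts that label. She is neutral and has $p_k=\varepsilon$ for all $k\ge2$, so she satisfies interventional monotonicity. She nevertheless suffers in-set harm at every level of accuracy. All proofs are in Appendix A.

**Proposition 1.** *For all $2\le k<L$ and $\varepsilon\in(0,1/2)$, the threshold expert has*

$$h_k\ge\frac{\varepsilon}{k}\cdot\frac{L-k}{L-1}.$$

For scale, take $L=16$ and the unaided accuracy $0.771$ reported in [1]. Within our model, a correct set of two labels then harms with probability above $0.106$. The harm budgets in the main experiments of [1] are $0.01$ and $0.05$.

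Let $T_k^*(\varepsilon)$ be the threshold expert's mean response time. For fixed $k$ and $L$, as $\varepsilon\to0$ and $p_k\to0$, Lemma 3 gives

$$T_k^*(\kappa\varepsilon)=T_k^*(\varepsilon)-\log\kappa+o(1),\qquad T_k\ge T_k^*(p_k)-o(1)\quad\text{for every expert}.\tag{6}$$

So one unit of time buys a factor $e$ in the error rate, and no expert does appreciably better.

**Definition 1 (Efficiency).** A sequence of experts is *efficient at size $k$* if $p_k\to0$ and $T_k\le T_k^*(p_k)+o(1)$.

Efficiency is a condition on error rates and response times only. It turns out to determine the counterfactual quantity $h_k$.

**Theorem 1.** *Fix $2\le k<L$. If a sequence of experts is efficient at sizes $k$ and $L$, and $p_k/p_L\to\kappa\in(0,1]$, then*

$$\frac{h_k}{p_k}\longrightarrow\frac{L-k}{L-1}.$$

*The hypotheses hold with $\kappa=1$ for threshold experts as $\varepsilon\to0$. They also hold with $\kappa=1$ for any experts who minimize both $p_k+cT_k$ and $p_L+cT_L$ to within $o(c)$, as the cost of time $c$ tends to zero.*

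Informally, an efficient expert stops when her leading label is far enough ahead of its closest rival. With probability $(L-k)/(L-1)$, the set removes that rival, and she stops earlier against a weaker one. Sometimes the weaker rival is the true label. On her own, she would have kept looking and found this out.

For $\kappa=1$, Theorem 1 says that, on sets of size $k$, in-set harm is a fraction $(L-k)/(L-1)$ of the bound (2). This fraction is $14/15$ for pairs among $16$ labels. The theorem also shows what to calibrate.

**Corollary 1.** *Consider neutral experts who are efficient at all sizes $k\ge2$, with $p_k/p_L\to\kappa_k\in(0,1]$, and put $\kappa_1=0$. Uniformly over classifiers, data distributions and $\lambda$,*

$$H(\lambda)=P(\hat Y=Y,\ Y\notin\mathcal C_\lambda)+(1+o(1))\,E\big[\kappa_{|\mathcal C_\lambda|}\mathbb 1\{\hat Y\notin\mathcal C_\lambda,\ Y\in\mathcal C_\lambda\}\big]\le(1+o(1))\,P(\hat Y\notin\mathcal C_\lambda).$$

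*Given i.i.d. pairs $(X_i,\hat Y_i)_{i\le n}$ and $\alpha\ge1/(n+1)$, let $\hat\lambda$ be the least $\lambda$ with $1+\#\{i:\hat Y_i\notin\mathcal C_\lambda(X_i)\}\le\alpha(n+1)$. Then $E[H(\hat\lambda)]\le(1+o(1))\alpha$.*

Unlike (2), this bound vanishes at $\lambda=1$. The calibration needs no ground-truth labels.

## 4 The trade-off between speed, accuracy and counterfactual harm

We now allow the expert to be slower than necessary and ask how much harm this can prevent. Fix $2\le k<L$ and let

$$w_m=\binom{L-1-m}{k-2}\Big/\binom{L-1}{k-1},\qquad m=1,\dots,L-k+1.\tag{7}$$

If the $L-1$ wrong labels are ranked, $w_m$ is the probability that the best one remaining in $S$ has rank $m$. In particular, $w_1=(k-1)/(L-1)$.

Let $\kappa\in(0,1]$, $s\in[\log(1/\kappa),\infty)$ and $s_0\in[0,\infty]$. A family of experts indexed by $\varepsilon\to0$ *meets the budget* $(\kappa,s,s_0)$ if

$$\begin{aligned}p_L&\le(1+o(1))\,\varepsilon,&T_L&\le T_L^*(\varepsilon)+s_0+o(1),\\p_k&\le(\kappa+o(1))\,\varepsilon,&T_k&\le T_k^*(\varepsilon)+s+o(1).\end{aligned}\tag{8}$$

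Here $s$ and $s_0$ are the delays allowed with and without the set, and $s_0=\infty$ imposes no constraint. Minimizing over vectors $r>0$ and $u\ge0$, define

$$F(\kappa,s,s_0)=\min\Big\{\sum_m w_m(r_m-u_m)_+\ :\ \sum_m u_m\le1,\ \ u_1\ge e^{-s_0},\ \ \sum_m w_mr_m\le\kappa,\ \ \sum_m w_m\log\frac1{r_m}\le s\Big\}.\tag{9}$$

This is a convex program with a nonempty compact feasible set.

**Theorem 2.** *Every family of experts that meets the budget $(\kappa,s,s_0)$ satisfies*

$$h_k\ge\big(F(\kappa,s,s_0)-o(1)\big)\,\varepsilon.$$

*Conversely, some family of neutral, interventionally monotone experts meets the budget and has $h_k=(F(\kappa,s,s_0)+o(1))\,\varepsilon$.*

In (9), $\varepsilon r_m$ is the risk the aided expert accepts against a rival of rank $m$. The quantity $\varepsilon u_m$ is the part of her unaided error that occurs when the truth has rank $m$. An aided error is harmless only if she would have erred anyway, so one unaided error budget must cover all the ranks that different sets expose.

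Two cases have simple closed forms:

$$F(1,s,0)=\frac{L-k}{L-1}\exp\Big(-\frac{L-1}{L-k}\,s\Big),\qquad\text{and, for }k=2,\qquad F(\kappa,s,\infty)=\Big(e^{-s}-\frac1{L-1}\Big)_+.$$

The first shows that, for an expert who is efficient on her own, no bounded delay removes in-set harm.

To characterize when harm can be removed, let $\operatorname{Ent}(w)=\sum_m w_m\log(1/w_m)$, and let $\mathrm{kl}$ denote binary relative entropy.

**Corollary 2.** *Counterfactually monotone experts can meet the budget $(1,s,s_0)$ if and only if*

$$s\ \ge\ \operatorname{Ent}(w)+\mathrm{kl}\big(w_1\,\big\|\,\max\{w_1,e^{-s_0}\}\big).$$

*Otherwise, every family that meets the budget has $\liminf h_k/\varepsilon>0$.*

Even with unlimited unaided time, counterfactual monotonicity thus costs a delay of exactly $\operatorname{Ent}(w)$. By (6), this delay is worth a factor $e^{\operatorname{Ent}(w)}$ in the error rate. For $L=16$, the factor is $15$ when $k=2$ and about $11.9$ when $k=3$. Within model (3), response times can therefore refute counterfactual monotonicity when accuracies cannot.

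## 5 Counterfactual harm with many labels

The delay in Corollary 2 is bounded for fixed $L$, but it grows with $L$. We now show that it can become comparable to the whole response time. This part does not need Gaussian evidence.

Let time be discrete, and replace (3) by independent i.i.d. streams. Stream $j$ has density $f_1$ if $Y=j$ and $f_0$ otherwise. Assume that $D_0=\mathrm{KL}(f_0\|f_1)$ and $D_1=\mathrm{KL}(f_1\|f_0)$ are positive and finite, and put $D=D_0+D_1$. Without any constraint on harm, the optimal mean response time at error rate $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/D$ [15].

**Theorem 3.** *Fix $k\ge2$ and $\gamma\ge1$. Let $\varepsilon\to0$ and $L=L(\varepsilon)>k$, with $\log L/\log(1/\varepsilon)\to\beta\in[0,\infty]$, and put*

$$\gamma^*=\min\{1+\beta,\ 1+D_1/D_0\}.$$

*Consider families of experts with $p_k,p_L\le\varepsilon$ and $T_k\le(\gamma+o(1))\log(1/\varepsilon)/D$.*

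1. *If $\gamma<\gamma^*$, every such family has $h_k\ge\varepsilon^{\gamma+o(1)}$, and some such family has $h_k\le p_k\le\varepsilon^\gamma$.*
2. *If $\gamma\ge\gamma^*$, some such family is counterfactually monotone, so that $h_k=0$.*

Below the critical time, the best exponent for harm is thus the best exponent for the error rate itself. For Gaussian evidence, $D_0=D_1$. Counterfactual monotonicity then doubles the response time once $L\ge1/\varepsilon$.

## 6 Discussion and limitations

**Assumptions.** We treat all pairs of labels as equally confusable. We also assume that the set does not change the evidence, and that the expert's noise is independent of the classifier's. Experts who redirect their attention toward the labels in the set fall outside the model. On the other hand, the lower bounds in Theorem 3, and in Theorem 2 with $s_0=\infty$, allow the unaided prediction to be any function of $(Y,U)$.

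**Methodology.** Proposition 1 holds at every error level. The other results are asymptotic, and we give no rates of convergence. Error rates, response times and optimality all refer to instances whose set contains the true label.

**Evaluation.** We make no empirical claim about human experts. Cresswell et al. [21] found no consistent reduction in response time from prediction sets, in a study where participants could also choose labels outside the set. Applying Theorem 2 to data would require estimates of the signal strength and of the part of each response time not spent deliberating.

## 7 Conclusions

In the standard model of evidence accumulation, an expert who optimally balances errors against a small cost of time is not counterfactually monotone. When a small set of at least two labels contains the truth, most of her errors with the set are caused by the set. We have determined how far additional deliberation can reduce this harm, and how much is needed to remove it.

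## A Proofs

We first fix notation. The lemmas in Section A.6 rely only on this notation, and the proof of Theorem 2 does not use Theorem 1.

**Change of measure.** Let $P_i$ be the law of $(Z,\xi)$ given $Y=i$. For any stopping time $\zeta$, Girsanov's theorem gives $dP_j/dP_i=e^{Z_j(\zeta)-Z_i(\zeta)}$ on $\mathcal F_\zeta\cap\{\zeta<\infty\}$. Suppose that an event $A\subseteq\{\zeta<\infty\}$ and labels $I,J$ are determined by $S$ and $\mathcal F_\zeta$, with $I,J\in S$ on $A$. Since $Y$ is uniform on $S$ given $S$,

$$\mathbb P(A,\ Y=J)=\mathbb E\big[e^{Z_J(\zeta)-Z_I(\zeta)};\ A,\ Y=I\big].\tag{10}$$

**Log-odds.** For $2\le k\le L$, put

$$a=\log\frac1\varepsilon,\qquad G(t)=Z_Y(t)-\log\sum_{j\in S\setminus\{Y\}}e^{Z_j(t)},\qquad\Delta=G(\tau_S)-a.$$

Let $\sigma_z$ be the first time $G$ reaches $z$. Summing (10) over the labels $J\in S\setminus\{\hat Y_S\}$, with $I=\hat Y_S$, gives

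$$p_k=\varepsilon\,\mathbb E\big[e^{-\Delta};\ \hat Y_S=Y\big].\tag{11}$$

In particular, $p_k>0$.

**Ranks.** Let $t_\pm=a\pm a^{3/4}$, and call $[t_-,t_+]$ the *window*. List all labels as $I_0,\dots,I_{L-1}$ in decreasing order of $Z_j(t_-)$. Let $I_M$ be the second label of $S$ in this list, so that $1\le M\le L-k+1$. For $k=L$, we have $M=1$ and $w_1=1$.

**The typical event.** Let $\mathcal E$ be the event that $|W_j(t)|\le a^{2/3}$ for all $j$ and $t\le t_+$, and that $|W_i(t)-W_j(t)|\ge a^{2/5}$ for all $i\ne j$ throughout the window.

We have $\mathbb P(\mathcal E)\to1$. Indeed, the suprema are $O_P(a^{1/2})$, the differences at $t_-$ are Gaussian with standard deviation of order $a^{1/2}$, and their oscillations over the window are $O_P(a^{3/8})$. On $\mathcal E$, for large $a$:

- **(E1)** For $t\le t_+$ and $j\ne Y$, both $G(t)$ and $\max_lZ_l(t)-Z_j(t)$ lie within $3a^{2/3}$ of $t$. Also $Z_j(t)-Z_Y(t)\le2a^{2/3}$.
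- **(E2)** Throughout the window, the streams are ordered as $I_0=Y,I_1,\dots,I_{L-1}$, with gaps of at least $a^{2/5}$. Hence $G=Z_Y-Z_{I_M}-o(1)$ uniformly there.

Since $\mathcal E$ depends only on $W$, we also have $\mathbb P(M=m\mid\mathcal E)=w_m$.

Finally, for a given expert, define

$$\begin{gathered}B=\mathcal E\cap\{t_-\le\tau_S\le t_+,\ \hat Y_S=Y\},\\A_m=\{\tau_S\ge t_-,\ \hat Y_S=I_0,\ M=m\},\qquad\hat r_m=\frac{\mathbb P(A_m,\ Y=I_m)}{\varepsilon\,w_m}.\end{gathered}\tag{12}$$

The events $A_m\cap\{Y=I_m\}$ are disjoint and the expert errs on each of them. Hence $\sum_m w_m\hat r_m\le p_k/\varepsilon$.

### A.1 Proof of Proposition 1

Since $p_k=p_L$,

$$h_k=\mathbb P(\hat Y\ne Y,\ \hat Y_S=Y)\ge\mathbb P(\hat Y\notin S,\ \hat Y_S=Y).$$

Moreover, $\mathbb P(\hat Y\notin S)=\varepsilon(L-k)/(L-1)$. Fix $S$, and let $Q_i=\{\hat Y_S=i,\ \hat Y\notin S\}$. It suffices to show that $P_j(Q_i)\le P_i(Q_i)$ for all $i,j\in S$, because then

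$$\mathbb P(\hat Y\notin S\mid S)=\frac1k\sum_{i,j\in S}P_j(Q_i)\le\sum_{i\in S}P_i(Q_i)=k\,\mathbb P(\hat Y\notin S,\ \hat Y_S=Y\mid S).$$

For $j\ne i$, let $\zeta=\inf\{t\ge\tau_S:Z_i(t)=Z_j(t)\}$ and $\tau'=\max\{\tau_S,\tau_{\mathcal Y}\}$. We split $Q_i$ into two parts.

On $Q_i\cap\{\tau'\le\zeta\}\in\mathcal F_{\tau'}$, we have $Z_i(\tau')\ge Z_j(\tau')$. This event is therefore at least as likely under $P_i$ as under $P_j$.

The rest of $Q_i$ is the part of $\{\hat Y_S=i,\ \zeta<\tau_{\mathcal Y}\}\in\mathcal F_\zeta$ on which $\hat Y\notin S$. On this $\mathcal F_\zeta$-event, the likelihood ratio at $\zeta$ equals one and the state $Z(\zeta)$ is invariant under swapping $i$ and $j$. By the strong Markov property and the symmetry of the unaided rule, the conditional probability of $\hat Y\notin S$ is the same under $P_i$ and $P_j$. This part of $Q_i$ thus has equal probability under both laws. ∎

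### A.2 Proofs of Theorem 1 and Corollary 1

**Lower bound.** Put $\varepsilon=p_L$. By Lemma 3, the experts meet the budget $(\kappa,\log(1/\kappa),0)$. By strict concavity of the logarithm, the only feasible point of (9) is $r\equiv\kappa$, $u=(1,0,\dots,0)$. Theorem 2 gives $h_k\ge((1-w_1)\kappa-o(1))\varepsilon$.

**Upper bound.** Let $\Delta'=\Delta+\log\kappa$. Lemma 1(i) gives $\mathbb P(B)\to1$ and $\mathbb E[\Delta';B]\le o(1)$. Equation (11) gives $\mathbb E[e^{-\Delta'};B]\le1+o(1)$. Hence

$$\mathbb E\big[e^{-\Delta'}-1+\Delta';\ B\big]\le o(1).$$

The function $e^{-z}-1+z$ is nonnegative and bounded away from zero outside any neighborhood of $0$. So $\Delta'\to0$ in probability. The same argument applies at size $L$, with $1$ in place of $\kappa$. By (E2),

$$(Z_Y-Z_{I_M})(\tau_S)=a-\log\kappa+o_P(1),\qquad(Z_Y-Z_{I_1})(\tau_{\mathcal Y})=a+o_P(1).$$

Take $\zeta=\max\{\tau_S,\tau_{\mathcal Y},t_-\}$ and $A=\{\hat Y_S=\hat Y=I_0,\ M=1\}$. Then $\mathbb P(A,\ Y=I_0)\to w_1$, and $\zeta\in\{\tau_S,\tau_{\mathcal Y}\}$ with probability tending to one. Since $\kappa\le1$, (10) yields

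$$\mathbb P(\hat Y_S\ne Y,\ \hat Y\ne Y)\ge\mathbb P(A,\ Y=I_1)\ge(w_1\kappa-o(1))\,\varepsilon.$$

Subtracting this from $p_k$ gives $h_k\le((1-w_1)\kappa+o(1))\varepsilon$. As $1-w_1=(L-k)/(L-1)$, the limit follows.

**Experts with a cost of time.** Threshold experts are efficient by definition. Now suppose that $p_k+cT_k$ is within $o(c)$ of its infimum. Comparison with the threshold expert of level $c$, whose mean time is $O(\log(1/c))$, gives $p_k\to0$. Comparison with level $p_k$ gives efficiency. For fixed $y>0$, comparison with level $yp_k$ and Lemma 3 give

$$(1-y)\,p_k/c\le\log(1/y)+o(1).$$

Letting $y\to1$ from both sides shows that $p_k/c\to1$. The same holds at size $L$, so $\kappa=1$. ∎

**Corollary 1.** By neutrality, $P(\hat Y\notin\mathcal C_\lambda\mid X,Y)=p_L(L-k)/(L-1)$ whenever $Y\in\mathcal C_\lambda$ and $|\mathcal C_\lambda|=k$. Also $h_1=h_L=0$. Substituting Theorem 1 into (5) gives the identity, uniformly because there are finitely many sizes. The inequality holds because the two events in the identity are disjoint subsets of $\{\hat Y\notin\mathcal C_\lambda\}$.

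For the last claim, we use [20, Theorem 1]. It concerns i.i.d. losses $\ell_i(\lambda)\in[0,1]$ that are nonincreasing, right-continuous and zero at $\lambda=1$. It states that $\hat\lambda=\inf\{\lambda:1+\sum_{i\le n}\ell_i(\lambda)\le\alpha(n+1)\}$ satisfies $E[\ell_{n+1}(\hat\lambda)]\le\alpha$. Apply it to $\ell_i(\lambda)=\mathbb 1\{\hat Y_i\notin\mathcal C_\lambda(X_i)\}$. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Let $\hat u_m=\mathbb P(\hat Y\ne Y,\ Y=I_m)/\varepsilon$, so that $\sum_m\hat u_m\le1+o(1)$.

Condition on $(Y,U)$ with $Y=I_m$. This fixes $\hat Y$ and the ranking, while $S$ remains uniform among the $k$-sets containing $Y$. The event $A_m$ requires $S$ to contain $I_0$ and to omit $I_1,\dots,I_{m-1}$, which has conditional probability $w_m$. Therefore

$$\mathbb P(A_m,\ Y=I_m,\ \hat Y\ne Y)\le\varepsilon\,w_m\hat u_m.$$

On the rest of $A_m\cap\{Y=I_m\}$, the expert is harmed. Hence

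$$h_k\ge\varepsilon\sum_m w_m(\hat r_m-\hat u_m)_+.$$

We already know that $\sum_m w_m\hat r_m\le\kappa+o(1)$. Lemma 2 gives $\sum_m w_m\log(1/\hat r_m)\le s+o(1)$. If $s_0<\infty$, apply Lemma 2 at size $L$ as well. At that size, the quantity $\hat r_1$ of (12) is at most $\hat u_1$, so $\hat u_1\ge e^{-s_0}-o(1)$.

Thus $(\hat r,\hat u)$ is bounded and all its limit points are feasible in (9). The lower bound follows.

**The elimination expert.** Fix $u\ge0$ with $\sum_m u_m\le1$, and fix $\eta\in(0,1)$. Put $\bar u_m=\max\{u_m,\eta\}$ for $0\le m<L$, reading undefined entries of $u$ as zero. For the label $j=I_m$, let $v_j(t)=\eta$ if $t<t_-$ and $v_j(t)=\bar u_m$ otherwise. The expert discards $j$ at the stopping time

$$\nu_j=\inf\Big\{t:\ \max_{l\in\mathcal Y}Z_l(t)-Z_j(t)\ge a-\log v_j(t)\Big\}.$$

Given $S$, she stops when at most one label of $S$ remains. She predicts the label of $S$ with the largest $\nu_j$, breaking ties by a single uniformly random order. She is neutral. She is also counterfactually monotone, because she maximizes over $S$ a total order that does not depend on $S$.

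Every wrong label is eventually discarded, so she errs only if $\nu_Y<\infty$. Apply (10) at size $L$ with $\zeta=\nu_j$, $J=j$ and $I$ the leader at time $\nu_j$. Summing over $j$ gives

$$\max\{p_k,p_L\}\le\mathbb P(\nu_Y<\infty)\le\varepsilon\sum_{m=0}^{L-1}\bar u_m\le(1+L\eta)\,\varepsilon.\tag{13}$$

Since $Z_Y-Z_j\ge G$ for $j\in S\setminus\{Y\}$, we have $\tau_S\le\sigma_{a+\log(1/\eta)}$. On $\mathcal E$, (E1) gives $\nu_Y>t_+$ and $t_-<\nu_j<t_+$ for all $j\ne Y$. By (E2), the last wrong label of $S$ to be discarded is $I_M$, and at that moment $Z_Y-Z_{I_M}=a-\log\bar u_M$. Lemma 1(ii), applied at sizes $k$ and $L$, gives

$$T_k\le T_k^*(\varepsilon)+\sum_m w_m\log\frac1{\bar u_m}+o(1),\qquad T_L\le T_L^*(\varepsilon)+\log\frac1{\bar u_1}+o(1).\tag{14}$$

**An expert attaining the bound.** Let $(r,u)$ be optimal in (9), and take $\eta<\min_m r_m$. Unaided, the expert behaves as the elimination expert.

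On a set of size $k$, put $\rho(t)=\eta$ for $t<t_-$ and $\rho(t)=r_M$ afterwards. She stops as soon as some label has posterior log-odds within $S$ of at least $a-\log\rho(t)$, and predicts that label. Her posterior error probability on stopping is at most $\varepsilon r_M$. Hence

$$p_k\le\Big(\sum_m w_mr_m+o(1)\Big)\varepsilon.$$

Again $\tau_S\le\sigma_{a+\log(1/\eta)}$. On $\mathcal E$, she stops inside the window, predicts $Y$ and has $\Delta=\log(1/r_M)$. Lemma 1(ii) gives $T_k\le T_k^*(\varepsilon)+s+o(1)$.

To bound the harm, let $J=I_M$, $\zeta=\max\{\tau_S,\nu_J,t_-\}$ and

$$A=\{\zeta<\infty,\ \hat Y_S=I_0,\ \nu_J<\nu_{I_0}\}.$$

Both predictions are wrong on $A\cap\{Y=J\}$. Moreover, $\mathcal E\subseteq A\cap\{Y=I_0\}$. On $\mathcal E$, the time $\zeta$ equals $\tau_S$ or $\nu_J$, so

$$(Z_Y-Z_J)(\zeta)\le a-\log\min\{r_M,\bar u_M\}+o(1).$$

By (10), both predictions are wrong with probability at least $(\sum_m w_m\min\{r_m,u_m\}-o(1))\varepsilon$. Subtracting this from $p_k$ gives $h_k\le(F+o(1))\varepsilon$.

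These estimates hold for each fixed $\eta$. They therefore persist if $\eta\to0$ sufficiently slowly, and then the expert meets the budget by (13) and (14).

It remains to secure interventional monotonicity. At all other sizes between $2$ and $L-1$, use the threshold rule of level $p_k$. If $p_L<p_k$, let the unaided expert independently replace her answer by a uniform guess, with the probability $O(\varepsilon)$ that makes $p_L=p_k$. This respects the budget and adds $O(\varepsilon^2)$ to the harm. The resulting expert is neutral, and her error rate is nondecreasing in the set size. ∎

### A.4 Proof of Corollary 2 and of the closed forms

We have $F(1,s,s_0)=0$ exactly when some $u$ with $\sum_m u_m\le1$ and $u_1\ge e^{-s_0}$ satisfies $\sum_m w_m\log(1/u_m)\le s$. Indeed, a zero objective forces $r\le u$, and conversely one can take $r=u$.

By the log-sum inequality,

$$\sum_m w_m\log\frac1{u_m}\ge\operatorname{Ent}(w)+\mathrm{kl}(w_1\|u_1).$$

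Equality holds when the mass $1-u_1$ is spread over $m\ge2$ in proportion to $w_m$. The best admissible $u_1$ is $\max\{w_1,e^{-s_0}\}$. So $F=0$ exactly under the stated condition.

If the condition fails, Theorem 2 gives $\liminf h_k/\varepsilon>0$. If it holds, take the elimination expert with the minimizing $u$ and let $\eta\to0$ slowly. She is counterfactually monotone, and she meets the budget by (13) and (14). ∎

For the first closed form, $s_0=0$ forces $u=(1,0,\dots,0)$. Put $y=e^{-s/(1-w_1)}\le1$. We have $(r_1-1)_+\ge y\log r_1$, and $r_m\ge y(1+\log(r_m/y))$ for $m\ge2$. Summing with weights $w_m$ gives $F\ge(1-w_1)y$, with equality at $r=(1,y,\dots,y)$.

For the second, $w$ is uniform. Jensen's inequality gives $\sum_m w_m(r_m-u_m)\ge e^{-s}-1/(L-1)$. The choice $r\equiv e^{-s}$, $u=w$ attains the positive part of this bound.

### A.5 Proof of Theorem 3

Let $\ell_j(t)$ be the log-likelihood ratio of $f_1$ against $f_0$ for the first $t$ observations of stream $j$. As before, $a=\log(1/\varepsilon)$.

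**Lower bound.** Fix $\gamma'\in(\gamma,\gamma^*)$ and $\eta>0$. Put $t=\lfloor\gamma'a/D\rfloor$, and write $\ell_j=\ell_j(t)$. Let $J$ be uniform on $S\setminus\{Y\}$, independently of $U$, and define

$$Q_{ij}=\{\tau_S\le t,\ \hat Y_S=i,\ \ell_i\le(D_1+\eta)t,\ \ell_j\ge-(D_0+\eta)t\}.$$

Markov's inequality and the law of large numbers give $\mathbb P(Q_{YJ})\ge1-\gamma/\gamma'-o(1)$. Given $S$, the pair $(Y,J)$ is exchangeable. A change of measure at time $t$ therefore gives

$$\mathbb P(Q_{YJ})=\mathbb E\big[e^{\ell_J-\ell_Y};\ Q_{JY}\big].$$

We split this expectation according to whether $\hat Y=Y$. On $Q_{JY}\cap\{\hat Y=Y\}$, the expert is harmed, so this part is at most $e^{(D+2\eta)t}h_k$.

For the other part, put

$$\theta=e^{(D_1+\eta)t},\qquad R=\frac1\theta\sum_{j\ne Y}e^{\ell_j}\,\mathbb 1\{e^{\ell_j}\le\theta\},\qquad\mu=\frac{2(L-1)}\theta.$$

Given $(Y,U)$, the label $J$ is uniform on $\mathcal Y\setminus\{Y\}$. So this part is at most

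$$e^{(D_0+\eta)t}\,\frac\theta{L-1}\,\mathbb E[R;\ \hat Y\ne Y].$$

Given $Y$, the variable $R$ is a sum of $L-1$ independent terms in $[0,1]$, each of mean at most $1/\theta$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb Ee^R\le e^\mu$. The inequality $R\le\mu+a+e^{R-\mu-a}$ then gives $\mathbb E[R;\ \hat Y\ne Y]\le\varepsilon(\mu+a+1)$. Altogether,

$$1-\frac\gamma{\gamma'}-o(1)\ \le\ e^{(D+2\eta)t}h_k+2\varepsilon e^{(D_0+\eta)t}+\frac{(a+1)\,\varepsilon\,e^{(D+2\eta)t}}{L-1}.$$

Because $\gamma'<D/D_0$ and $\gamma'<1+\beta$, the last two terms tend to zero for small $\eta$. Letting $\eta\downarrow0$ and $\gamma'\downarrow\gamma$ gives $h_k\ge\varepsilon^{\gamma+o(1)}$.

**Constructions.** We use the following fact [22, Chapter 3]. For a random walk with finite positive mean $d$, the first passage time above $z$, divided by $z$, converges to $1/d$ in $L^1$ as $z\to\infty$. The same then holds for the maximum of $k-1$ such times. In both constructions, the expert predicts the last surviving label of $S$, as in Section A.3.

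For part 1, discard $j\in S$ when $\max_{i\in S}\ell_i-\ell_j\ge\gamma a+\log|S|$. Each $e^{\ell_i-\ell_j}$ is a mean-one martingale under $P_j$. By Ville's inequality, the error probability is at most $\varepsilon^\gamma$ on every set. For $j\ne Y$, the walk $\ell_Y-\ell_j$ has drift $D$. Hence $T_k\le(\gamma+o(1))a/D$.

For part 2, discard $j$ when

$$-\ell_j\ge a+\log2\qquad\text{or}\qquad\max_{i\in\mathcal Y}\ell_i-\ell_j\ge a+\log(2L).$$

These times do not depend on $S$, so the expert is counterfactually monotone. Since $e^{-\ell_j}$ is also a mean-one martingale under $P_j$, the true label is discarded with probability at most $\varepsilon$. For $j\ne Y$, the walks $-\ell_j$ and $\ell_Y-\ell_j$ have drifts $D_0$ and $D$. Therefore

$$T_k\le(1+o(1))\min\Big\{\frac a{D_0},\ \frac{a+\log L}D\Big\}=(\gamma^*+o(1))\,\frac aD.\qquad∎$$

### A.6 Additional lemmas

Throughout this section, $2\le k\le L$ are fixed and $\varepsilon\to0$.

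**Lemma 1.**

*(i) If $p_k=O(\varepsilon)$ and $T_k\le T_k^*(\varepsilon)+O(1)$, then $\mathbb P(B)\to1$ and $\mathbb E[\Delta;B]\le T_k-T_k^*(\varepsilon)+o(1)$.*

*(ii) Suppose that $\tau_S\le\sigma_{a+K}$ for a constant $K\ge0$, and that $\Delta\le\delta_M+o(1)$ uniformly on $\mathcal E$ for constants $\delta_m$. Then $T_k\le T_k^*(\varepsilon)+\sum_m w_m\delta_m+o(1)$.*

*Proof.* Condition on $(S,Y)$, and let $q(t)$ be the softmax of $(W_j(t))_{j\in S\setminus\{Y\}}$. Itô's formula gives $dG=b\,dt+dN$, where $N$ is a martingale and

$$b=\tfrac12\big(1+\|q\|_2^2\big)\in[\tfrac12,1],\qquad d\langle N\rangle=2b\,dt.$$

On the clock $\int b\,dt$, the process $G$ is a Brownian motion with drift $1$ and variance $2$. The clock time it needs to rise by $z$ has mean $z$ and variance $2z$, and real time is at most twice clock time. Consequently:

> $(*)$ From any finite stopping time, the time $G$ needs to rise by $z\ge0$ has conditional second moment at most $4(z^2+2z)$.

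Write $\sigma=\sigma_a$. The threshold expert stops no later than $\sigma_{a+\log(1-\varepsilon)}$, and exactly then unless she errs. By $(*)$ and Cauchy–Schwarz,

$$T_k^*(\varepsilon)=\mathbb E\sigma+O(a\sqrt\varepsilon)=\mathbb E\sigma+o(1),\qquad\mathbb E\sigma=O(a).$$

In both parts of the lemma, $\tau_S$ is integrable. Optional stopping of $N$ at $\tau_S$ and at $\sigma$ therefore yields

$$T_k-T_k^*(\varepsilon)=\mathbb E\Delta+\mathbb E\int_\sigma^{\tau_S}(1-b)\,dt+o(1),\tag{15}$$

where the integral is signed. By (E2), $1-b=o(1)$ uniformly over the window on $\mathcal E$.

(i) By (11) and Markov's inequality, $\mathbb P(\Delta<-z)\le p_k(1+e^{a-z})$. Since $e^{-G}$ is a nonnegative martingale starting at $k-1$, we also have $\mathbb P(\Delta<-z)\le(k-1)e^{a-z}$. Use the first bound for $0\le z\le2a$ and the second for $z>2a$. This gives $\mathbb P(\Delta<-z)=O(e^{-z/2})$, so the negative part $\Delta^-$ is bounded in $L^2$.

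By $(*)$, $(\sigma-\tau_S)_+$ is then bounded in $L^2$ as well. It follows that

$$\mathbb E|\tau_S-\sigma|=T_k-\mathbb E\sigma+2\,\mathbb E(\sigma-\tau_S)_+=O(1).$$

On $\mathcal E$, we have $|\sigma-a|\le3a^{2/3}$. So $\tau_S$ lies in the window with probability tending to one, and $\mathbb P(B)\to1$.

Splitting over $B$ and its complement, and using Cauchy–Schwarz on the complement,

$$\mathbb E\int_\sigma^{\tau_S}(1-b)\,dt\ge-o(1)\,\mathbb E(\sigma-\tau_S)_+-\tfrac12\,\mathbb E[(\sigma-\tau_S)_+;B^c]=-o(1).$$

Similarly, $\mathbb E\Delta\ge\mathbb E[\Delta;B]-\mathbb E[\Delta^-;B^c]=\mathbb E[\Delta;B]-o(1)$. Substituting both bounds into (15) proves (i).

(ii) The integral in (15) is at most $\int_\sigma^{\sigma_{a+K}}(1-b)\,dt$. The length of this interval is bounded in $L^2$ by $(*)$, and on $\mathcal E$ the interval lies in the window. So the expectation of this upper bound is $o(1)$. Since $\Delta\le K$ everywhere, we also have $\mathbb E\Delta\le\sum_m w_m\delta_m+o(1)$. Now (15) proves (ii). ∎

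**Lemma 2.** *Under the hypotheses of Lemma 1(i),*

$$\sum_m w_m\log\frac1{\hat r_m}\le T_k-T_k^*(\varepsilon)+o(1).$$

*Proof.* Let $B_m=B\cap\{M=m\}$. Then $\mathbb P(B_m)\to w_m$ and $B_m\subseteq A_m\cap\{Y=I_0\}$. By (10), (E2) and Jensen's inequality,

$$w_m\hat r_m\ge(1-o(1))\,\mathbb E[e^{-\Delta};B_m]\ge(1-o(1))\,w_m\exp\big(-\mathbb E[\Delta\mid B_m]\big).$$

Take logarithms and sum with weights $\mathbb P(B_m)$. Lemma 1(i) gives

$$\sum_m\mathbb P(B_m)\log\frac1{\hat r_m}\le\mathbb E[\Delta;B]+o(1)\le T_k-T_k^*(\varepsilon)+o(1).$$

The $\hat r_m$ are bounded above, so this inequality also bounds them away from zero. We may therefore replace $\mathbb P(B_m)$ by $w_m$ at a cost of $o(1)$. ∎

**Lemma 3.** *If $\varepsilon'/\varepsilon\to\kappa\in(0,\infty)$, then $T_k^*(\varepsilon')=T_k^*(\varepsilon)-\log\kappa+o(1)$. Moreover, every sequence of experts with $p_k\to0$ satisfies $T_k\ge T_k^*(p_k)-o(1)$.*

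*Proof.* The threshold expert of level $\varepsilon'$ stops by time $\sigma_{\log(1/\varepsilon')}$, so $\Delta\le-\log\kappa+o(1)$. Lemma 1(ii) gives one inequality in the first claim. Exchanging $\varepsilon$ and $\varepsilon'$ gives the other.

For the second claim, it suffices to consider a subsequence along which $T_k\le T_k^*(p_k)$. Apply Lemma 2 with $\varepsilon=p_k$. Since $\sum_m w_m\hat r_m\le1$, the left side of that lemma is nonnegative by Jensen's inequality. ∎
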